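# The price of an unknown noise level in functional analysis of variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the test of no interaction in a functional analysis of variance model with $r$ curves. Each curve is observed once, at $n=2^J$ equispaced points, in Gaussian noise whose variance is bounded but unknown. The interactions lie in a Besov ball $B^s_{p,q}(C)$ with $s>1/p$, and their size is measured by their mean square on the design. We find the minimax separation rate, up to constants, for all large $n$ and every $r\ge2$.

For $p<2$ the rate has up to six zones. As curves are added, it improves, stalls, resumes a polynomial decrease, and stalls again until $r=n^n$, after which it decreases logarithmically. The decrease between the two plateaus is achieved by a kurtosis test. There, for Gaussian errors, interactions can be detected well below the accuracy with which the noise variance can be estimated. If the error law is unknown, that decrease disappears.

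KEYWORDS: Besov Spaces; Functional Analysis of Variance; Minimax Lower Bounds; Moment Matching; Nonadditivity; Unknown Variance; Wavelets.

## 1. INTRODUCTION

In a two-way layout with one observation per cell, interaction cannot be told from noise of unknown variance unless something is assumed about its form (Tukey, 1949). When the rows are curves, the natural assumption is smoothness. It suggests estimating the noise level at the finest scale and looking for interaction at the coarser ones. We ask how far this idea, or any other, can go.

We work with the sampled *functional analysis of variance* (FANOVA) model

$$y_{il}=m_i(t_l)+\sigma\xi_{il},\qquad i=1,\dots,r;\quad t_l=l/n,\quad l=0,\dots,n-1, \tag{1}$$

where $n=2^J$ and the $\xi_{il}$ are independent $N(0,1)$ variables. The responses are decomposed as

$$m_i(t)=m_0+\mu(t)+a_i+\gamma_i(t), \tag{2}$$

with $\int_0^1\mu=\int_0^1\gamma_i=0$, $\sum_i a_i=0$ and $\sum_i\gamma_i\equiv0$. The $\gamma_i$ are the *interactions*.

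Abramovich, Antoniadis, Sapatinas & Vidakovic (2004) studied the white noise version of (1), with $r$ fixed and a known noise level $\epsilon=\sigma/\sqrt n$. Building on Spokoiny (1996) and Lepski & Spokoiny (1999), they gave wavelet tests with the optimal rate $\epsilon^{4s''/(4s''+1)}$ over $B^s_{p,q}(C)$. Here and below,

$$s'=s-(1/p-1/2)_+,\qquad s''=(s+s')/2 .$$

For unreplicated data they proposed to estimate $\sigma$ from the finest wavelet coefficients of each curve and to average the estimates. Their optimality theory covers neither this step nor a growing number of curves.

Detection with many curves was studied by Ingster & Lepski (2003), Gayraud & Ingster (2012) and Kotekal & Gao (2023), for ellipsoidal classes and a known noise level. For unknown variance, the closest work is that of Carpentier & Verzelen (2019). They showed that the squared detection rate for $k$-sparse vectors in $\mathbb R^n$ rises from $\sqrt n$ to $(k\sqrt n)^{1/2}$ when $\sqrt n<k\le cn$, and attained it with a fourth-moment statistic. In variance estimation, Wang *et al.* (2008) used moment matching to hide a Hölder mean in the noise, and Kotekal (2024) obtained the rate $\log\log n/\log n$ for bounded means. We borrow the fourth-moment and moment-matching ideas from these papers. None of them gives the testing rate in (1).

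In this paper we determine that rate for $s>1/p$, all large $n$ and every $r\ge2$, with separation measured on the design. Ignorance of $\sigma$ costs only a constant factor exactly when $r=O(n^{4s'-1})$. Beyond that point the squared rate reaches a plateau at $n^{-2s'}$. For $p<2$ this plateau can be passed, although a second one, at $n^{-2s}$, then holds for every test until $r=n^n$. To our knowledge these phenomena are new.

Section 2 sets up the problem. Section 3 states the rates and gives tests that attain them. Section 4 works out two examples, and Section 5 lists some open questions. The proofs are in the Appendix.

## 2. FORMULATIONS AND DEFINITIONS

### 2.1 The hypotheses to be tested

Let $\mathcal B$ be the periodic Besov ball $B^s_{p,q}(C)$, with $1\le p,q\le\infty$ and $s>1/p$. Except in Theorem 3.2, we also allow the bounded variation ball $\{f:\|f\|_\infty+\mathrm{TV}(f)\le C\}$, for which we set $s=p=1$.

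The size of the interaction is the usual mean square of the two-way table,

$$\Delta^2=\frac1{rn}\sum_{i,l}\big(\gamma_i(t_l)-\bar\gamma_i\big)^2,\qquad \bar\gamma_i=\frac1n\sum_l\gamma_i(t_l).$$

We test

$$H_0:\ \gamma_i\equiv0\ \text{ for all } i\qquad\text{versus}\qquad H_1:\ \gamma_i\in\mathcal B\ \text{ for all } i,\ \text{ and }\ \Delta\ge\rho. \tag{3}$$

Under both hypotheses the main effects are arbitrary and $\sigma\in(0,1]$ is unknown. The upper bound 1 only fixes the unit of measurement.

The choice of $\Delta$ matters. Bumps placed between the design points can have squared $L^2$-norm of order $n^{-2s'}$ and are invisible whatever is known about $\sigma$. Measuring the interaction on the design separates confounding with the noise from this interpolation error.

### 2.2 Basic definitions

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimax separation* $\rho_*=\rho_*(n,r)$ is the infimum of those $\rho$ for which some test of (3) has Type I error at most $\alpha$ and Type II error at most $\beta$, uniformly over the two hypotheses.

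The constants $A$ and $c$, and those implied by $\lesssim$ and $\asymp$, may depend on $s,p,q,C,\alpha,\beta$ and the wavelet, but never on $n$ or $r$. We put

$$\bar p=\max(p,2),\qquad \ell=\frac{\log r}{\log(n\log r)},\qquad R(N)=\sqrt n\,N^{-(s+1/2-1/p)} .$$

### 2.3 Wavelet background

Fix an integer $D>s$ and a compactly supported Daubechies wavelet $\psi$ of class $C^D$ with at least $D$ vanishing moments. Let $w_{jk}\in\mathbb R^n$, for $0\le j<J$ and $0\le k<2^j$, be the detail vectors of the periodic discrete wavelet transform. They form an orthonormal basis of the orthogonal complement of the constants. Define

$$Z_{ijk}=\sum_l w_{jk}(l)\Big(y_{il}-\frac1r\sum_{i'}y_{i'l}\Big),\qquad \theta_{ijk}=\sum_l w_{jk}(l)\gamma_i(t_l).$$

The main effects cancel, and $Z_{ijk}\sim N(\theta_{ijk},v)$ with $v=\sigma^2(1-1/r)$. Moreover, $n\Delta^2=r^{-1}\sum_{i,j,k}\theta_{ijk}^2$.

## 3. MAIN RESULTS

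### 3.1 The minimax rate

**Theorem 3.1** *There is a constant $n_0$ such that the following holds in model (1) for all $n=2^J\ge n_0$ and all $r\ge2$.*

*(a) If $1\le p\le2$, the order of $\rho_*^2$ is given by the table below.*

| Zone | Number of curves | Order of $\rho_*^2$ |
|---|---|---|
| I | $r\le n^{1/(2s')}$ | $(n^{4s''}r^{2s'})^{-1/(4s''+1)}$ |
| II | $n^{1/(2s')}\le r\le n^{4s'-1}$ | $(n^2r)^{-2s'/(4s'+1)}$ |
| III | $n^{4s'-1}\le r\le n^{8s'-3}$ | $n^{-2s'}$ |
| IV | $n^{8s'-3}\le r\le n^{8s-1}$ | $n^{-2s'}\,(n^{8s'-3}/r)^{(2-p)/(8-2p)}$ |
| V | $n^{8s-1}\le r\le n^n$ | $n^{-2s}$ |
| VI | $r\ge n^n$ | $n^{1-2s}\log\log r/\log r$ |

*(b) If $2\le p\le\infty$, then*

$$\rho_*^2\asymp\begin{cases}(n^2r)^{-2s/(4s+1)}, & r\le n^{4s-1},\\ n^{-2s}\min\{1,\ n^{2/p}/\ell\}, & r\ge n^{4s-1}.\end{cases}$$

The least favourable interactions explain the last four zones. In zone III each curve carries one spike at a random design point, and the spikes pass for a small increase of $\sigma$. In zone IV there are enough curves to see the kurtosis of single spikes. The interaction must then be spread over more and smaller spikes, which lowers its energy when $p<2$. In zone V it is spread over the whole design and imitates Gaussian noise. In zone VI the imitation is exposed because the ball is bounded.

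**Remark 3.1** For fixed $r$ and $s'>1/4$, the theorem returns the rate of Abramovich *et al.* (2004). The lower bounds for $r\le n^{4s'-1}$ are proved with $\sigma=1$ under both hypotheses, so knowing $\sigma$ does not improve the rate there. If $\sigma$ is known, the classical $\chi^2$ test for interaction detects $\Delta^2\ge A(nr)^{-1/2}$. By contrast, the theorem gives $\rho_*^2\gtrsim z^{1/3}(nr)^{-1/2}$ whenever $z=r/n^{4s'-1}\ge1$. The price of an unknown noise level is therefore bounded exactly when $z$ is.

### 3.2 Minimax tests

**A test based on second and fourth moments.** Fix a level $0\le j_0\le J-1$. Put $\delta_j=(2^j/r)^{1/2}$ and

$$S_j=\frac1{r2^j}\sum_{i,k}Z_{ijk}^2,\qquad T=\sum_{j\le j_0}2^j(S_j-S_{J-1}),\qquad Q_j=\frac1r\sum_{i,k}Z_{ijk}^4-3\cdot2^jS_j^2 .$$

The test $\phi(j_0)$ rejects if $T>\lambda\delta_{j_0}$, or if $Q_j>\lambda(j-j_0+1)\delta_j$ for some $j_0\le j<J$.

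Let $\omega=(2-p)/(4-p)$ for $p\le2$, and $\omega=0$ for $p>2$.

**Proposition 3.1** *For a suitable $\lambda$ depending only on $\alpha$, the test $\phi(j_0)$ has level $\alpha$. With $N=2^{j_0}$, its Type II error is at most $\beta$ whenever all $\gamma_i\in\mathcal B$ and*

$$\Delta^2\ge A\left[\frac1n\sqrt{\frac Nr}+N^{-2s}+N^{-2s'}\min\Big\{1,\Big(\frac{N^{8s'+1}}{n^4r}\Big)^{\omega/2}\Big\}\right]. \tag{4}$$

**A test based on high moments.** Let $X_i=(n/2)^{-1/2}\sum_kZ_{i,J-1,k}$ if $p\le2$, and $X_i=Z_{i,J-1,0}$ if $p>2$. Let $\bar S$ be the average of all the $Z_{ijk}^2$, and let $K=\lfloor c\ell\rfloor$. The test $\phi^\dagger$ rejects if

$$W=\max_{1\le k\le K}\Big|\frac1r\sum_iX_i^{2k}-(2k-1)!!\,\bar S^k\Big|>r^{-1/3}.$$

**Proposition 3.2** *There are constants $c,\ell_0,A$ such that, for $\ell\ge\ell_0$ and $n\ge4$, the test $\phi^\dagger$ has level $\alpha$. Its Type II error is at most $\beta$ whenever all $\gamma_i\in\mathcal B$ and $\Delta^2\ge An^{2/\bar p-2s}/\ell$.*

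**Remark 3.2** The test $\phi(J-1)$ attains the rate throughout zones III–V and does not involve $s,p,q$ or $C$. In these zones, adaptation over $s<D$ therefore costs no log-log factor.

**Remark 3.3** Suppose that a test uses the finest level only through an estimate of $\sigma$ that is nondecreasing in the absolute values of the curves' finest coefficients. Suppose also that increasing the estimate never turns acceptance into rejection. The tests of Abramovich *et al.* (2004) have this form when $\alpha\le1/2$, their resolution levels are fixed, and the median absolute deviation is taken about zero.

A signal confined to the finest level makes the estimate stochastically larger and leaves the other levels unchanged. The power is then at most the level. For $p\le2$, such signals exist with $\Delta^2\asymp n^{-2s'}$: take $N=n$ and $x_i=(-1)^icR(n)w_{J-1,0}$ in (9) below. These tests therefore cannot pass the first plateau.

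### 3.3 Limits at the first plateau

The gain in zone IV requires knowledge of the error law, and it does not come from a better estimate of $\sigma$.

**Theorem 3.2** *Let $1\le p<2$ and $s>1/p$, and fix $\kappa<\infty$. The following hold for large $n$, uniformly over $n^{4s'-1}\le r\le n^\kappa$, with constants that may depend on $\kappa$.*

*(a) If the errors in (1) are independent with a common unknown law, having mean zero and fourth moment at most 3, the squared minimax separation is of order $n^{-2s'}$.*

*(b) For Gaussian errors, $\inf_{\hat\sigma^2}\sup\mathbb E|\hat\sigma^2-\sigma^2|\asymp n^{-2s'}$. The supremum is over $\sigma\le1$, all main effects and all $\gamma_i\in\mathcal B$.*

## 4. EXAMPLES

### 4.1 Curves with jumps

For bounded variation, $s'=1/2$ and $s''=3/4$. Zones II and III reduce to the point $r=n$, and

$$\rho_*^2\asymp\begin{cases}n^{-3/4}r^{-1/4}, & r\le n,\\ n^{-5/6}r^{-1/6}, & n\le r\le n^7,\\ n^{-2}, & n^7\le r\le n^n.\end{cases}$$

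The unknown noise level starts to matter as soon as there are more curves than points per curve.

### 4.2 Curves with kinks

The space $B^2_{1,\infty}$ contains the continuous periodic piecewise linear functions, and all six zones occur. The squared rate reaches $n^{-3}$ at $r=n^5$ and stays there until $r=n^9$. It then decreases as $n^{-3/2}r^{-1/6}$ and reaches $n^{-4}$ at $r=n^{15}$. At that point an interaction mean square of order $n^{-4}$ is detectable, while the minimax error for $\sigma^2$ is still of order $n^{-3}$.

## 5. CONCLUDING REMARKS AND POSSIBLE EXTENSIONS

Smoothness is a full substitute for knowledge of the noise level only up to $r\asymp n^{4s'-1}$ curves. Theorem 3.1 describes what can be achieved beyond that point.

We have not treated images, irregular designs or curves with different noise levels. Nor have we found the sharp constants, the cost of adaptation outside zones III–V, or the analogue of Theorem 3.2 for superpolynomial $r$.

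## APPENDIX

We use three standard facts about a standard Gaussian vector $\xi$ of any dimension.

- The Poincaré inequality: $\mathrm{Var}\,G(\xi)\le\mathbb E\|\nabla G(\xi)\|_2^2$.
- Concentration: $P(G(\xi)>\mathbb EG(\xi)+u)\le e^{-u^2/2}$ for 1-Lipschitz $G$ and $u>0$.
- Hypercontractivity: $\|P(\xi)\|_{L^4}\le3^{K/2}\|P(\xi)\|_{L^2}$ for polynomials of degree at most $K$ (Janson, 1997, Chapter 5).

The array $Z$ is a 1-Lipschitz affine image of $(\xi_{il})$. The Poincaré inequality therefore applies to functions of $Z$, despite the dependence between curves. The Hermite polynomials $H_k(x;v)=\mathbb E(x+\mathrm i\sqrt v\,\xi_1)^k$ satisfy $\mathbb EH_k(\theta+\sqrt v\,\xi_1;v)=\theta^k$.

### A.1 Coefficients of sampled functions

The following bound is of a familiar type (cf. Donoho & Johnstone, 1999).

**Lemma A.1** *If $f\in\mathcal B$ and $\theta_{jk}=\sum_lw_{jk}(l)f(t_l)$, then $\|(\theta_{jk})_k\|_p\lesssim R(2^j)$.*

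PROOF. The vector $w_{jk}$ is the periodisation of a unit vector in $\ell_2(\mathbb Z)$ that annihilates polynomials of degree less than $D$. That vector is supported where $l/n\in I_{jk}=2^{-j}[k-A,k+A]$. Let $o_{jk}(f)$ be the uniform distance on $I_{jk}$ from $f$ to these polynomials. By Cauchy–Schwarz, $|\theta_{jk}|\lesssim(n2^{-j})^{1/2}o_{jk}(f)$. It suffices to show that $\|o_{j\cdot}(f)\|_p\lesssim2^{-j(s-1/p)}$.

For bounded variation this follows from the bounded overlap of the $I_{jk}$. For a Besov ball, write $f=\text{const}+\sum_{h\ge0}G_h$ with $G_h(t)=\sum_kd_{hk}\psi(2^ht-k)$. Over one period, $\|d_{h\cdot}\|_p\lesssim2^{-h(s-1/p)}$ (Meyer, 1992).

For $h\ge j$, bounded overlap gives $\|o_{j\cdot}(G_h)\|_p\lesssim\|d_{h\cdot}\|_p$. For $h<j$, Taylor's formula gains a factor $2^{-(j-h)D}$, and each $d_{hk}$ affects $O(2^{j-h})$ intervals. Hence $\|o_{j\cdot}(G_h)\|_p\lesssim2^{-(j-h)(D-1/p)}\|d_{h\cdot}\|_p$. Summing over $h$ and using $1/p<s<D$ completes the proof. ∎

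### A.2 Upper bounds

PROOF OF PROPOSITION 3.1. Put $c_j=j-j_0+1$ and

$$e_j=\frac1r\sum_{i,k}\theta_{ijk}^2,\quad f_j=\frac1r\sum_{i,k}\theta_{ijk}^4,\quad U_j=\frac1r\sum_{i,k}H_2(Z_{ijk};v),\quad V_j=\frac1r\sum_{i,k}H_4(Z_{ijk};v).$$

Then $\mathbb EU_j=e_j$, $\mathbb EV_j=f_j$ and $\sum_je_j=n\Delta^2$. Direct expansion gives

$$Q_j=V_j-3\cdot2^{-j}U_j^2 .$$

Note that $1/r\le\delta_j$, $\ \mathbb EH_3(Z_{ijk};v)^2\lesssim1+\theta_{ijk}^6$ and $\sum_{i,k}\theta_{ijk}^6\le(rf_j)^{3/2}$. The Poincaré inequality thus gives, with absolute constants,

$$\mathrm{Var}\,U_j\lesssim\delta_j^2+\delta_je_j,\qquad \mathrm{Var}\,V_j\lesssim\delta_j^2+\delta_j^{1/2}f_j^{3/2}. \tag{5}$$

Next, $T=r^{-1}\sum_{i,j,k}\pi_jZ_{ijk}^2$, where

$$\pi_j=\mathbf 1\{j\le j_0\}-(2^{j_0+1}-1)2^{1-J}\,\mathbf 1\{j=J-1\}.$$

These weights satisfy $\sum_j2^j\pi_j=0$, $|\pi_j|\le2$ and $\sum_j2^j\pi_j^2\lesssim2^{j_0}$. Hence

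$$\mathbb ET=\sum_j\pi_je_j\ge n\Delta^2-3\sum_{j\ge j_0}e_j,\qquad \mathrm{Var}\,T\lesssim\frac1r\sum_j\pi_j^2(2^j+e_j)\lesssim\delta_{j_0}^2+\delta_{j_0}n\Delta^2. \tag{6}$$

Under $H_0$, the variables $T$ and $V_j$ are centred, and $Q_j\le V_j$. Chebyshev's inequality bounds the Type I error by an absolute multiple of $\lambda^{-2}(1+\sum_{j\ge j_0}c_j^{-2})$. This is at most $\alpha$ for large $\lambda$.

For the power, let $\Lambda\ge1$ be a large constant.

*Case 1: $f_j>\Lambda(c_j\delta_j+2^{-j}e_j^2)$ for some $j\ge j_0$.* By (5),

$$\mathrm{Var}\,V_j\lesssim\Lambda^{-1/2}f_j^2,\qquad \mathbb E\,2^{-j}U_j^2\lesssim2^{-j}e_j^2+1/r\le f_j/\Lambda .$$

For large $\Lambda$, the inequalities of Chebyshev and Markov give $Q_j\ge f_j/2>\lambda c_j\delta_j$ with probability at least $1-\beta$.

*Case 2: $f_j\le\Lambda(c_j\delta_j+2^{-j}e_j^2)$ for all $j\ge j_0$.* If $p\ge2$, Lemma A.1 and Hölder's inequality give $e_j\lesssim n2^{-2js}$.

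If $p<2$, write $R_j=R(2^j)=\sqrt n\,2^{-js'}$. Lemma A.1 gives $e_j\lesssim R_j^2$. Since $2=p(1-\omega)+4\omega$, Hölder's inequality also gives $e_j\lesssim R_j^{2-4\omega}f_j^\omega$. According to which term dominates the bound on $f_j$, we obtain

$$e_j\lesssim R_j^2\big(c_j\delta_j/R_j^4\big)^\omega\qquad\text{or}\qquad e_j\lesssim R_j^2\,2^{-j\omega/(1-2\omega)}=n2^{-2js}.$$

The sequence $R_j^{2-4\omega}\delta_j^\omega$ decreases geometrically, because $s'\ge1/2$ and $\omega\le1/3$. Therefore, for every $p$,

$$\frac1n\sum_{j\ge j_0}e_j\lesssim N^{-2s}+N^{-2s'}\min\Big\{1,\Big(\frac{N^{8s'+1}}{n^4r}\Big)^{\omega/2}\Big\}.$$

If (4) holds with $A$ large, then (6) gives $\mathbb ET\ge n\Delta^2/2$. Chebyshev's inequality then gives $T>\lambda\delta_{j_0}$ with probability at least $1-\beta$. ∎

PROOF OF PROPOSITION 3.2. We have $X_i\sim N(\vartheta_i,v)$, and Lemma A.1 gives $|\vartheta_i|\le\bar\vartheta$ for some $\bar\vartheta\asymp n^{1/\bar p-s}\le1$. Also $\mathbb E\bar S=v+\tau^2$, where $\tau^2=n\Delta^2/(n-1)\lesssim1$.

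Let $A_1$ be a constant large enough for the bounds below. Since $K\le\log r$ for $c\le1$, we have $\log\{A_1K/\min(1,\bar\vartheta^2)\}\lesssim\log(n\log r)$. We may therefore choose $c$ so small that

$$\big\{A_1K/\min(1,\bar\vartheta^2)\big\}^K\le r^{1/12}. \tag{7}$$

The Poincaré inequality gives $\mathrm{Var}\,\bar S\lesssim1/r$ and $\mathrm{Var}(r^{-1}\sum_iX_i^{2k})\le(AK)^{2K}/r$ for $k\le K$. Define

$$W_0=\max_{1\le k\le K}\Big|\frac1r\sum_i\mathbb EX_i^{2k}-(2k-1)!!\,(v+\tau^2)^k\Big|.$$

Apply Chebyshev's inequality at $r^{1/12}$ standard deviations to these $K+1$ statistics. With probability at least $1-(K+1)r^{-1/6}$,

$$|W-W_0|\le(A_1K)^Kr^{-5/12}\le r^{-1/3}.$$

This probability tends to one as $\ell\to\infty$. Under $H_0$ we have $W_0=0$, which proves the claim about the level.

The even polynomial $H_{2K}(\cdot\,;v)$ has coefficients whose absolute values sum to at most $\mathbb E(1+|\xi_1|)^{2K}\le(A_1K)^K$. Its expectation at $X_i$ is at most $\bar\vartheta^{2K}$. Its expectation under $N(0,v+\tau^2)$ is $(2K-1)!!\,\tau^{2K}\ge(K\tau^2/e)^K$.

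If $K\tau^2\ge2e\bar\vartheta^2$, comparing these expectations and using (7) yields

$$W_0\ge\bar\vartheta^{2K}/(A_1K)^K\ge r^{-1/12}>2r^{-1/3}.$$

The test then rejects on the event above. Since $K\asymp\ell$ for $\ell\ge\ell_0$, the proposition follows. ∎

PROOF OF THE UPPER BOUNDS IN THEOREM 3.1. For $r\le n^{4s'-1}$, set

$$N_*=(rn^p)^{1/(1+2ps')}\ \text{ in zone I},\qquad N_*=(n^2r)^{1/(4s'+1)}\ \text{ in zone II and in (b)}. \tag{8}$$

Then $n^c\le N_*\le n$. Put $\delta=(N_*/r)^{1/2}$. The claimed rate is $\delta/n$; in zone I this uses $1+2ps'=p(4s''+1)/2$. Choose $j_0\le J-1$ with $2^{j_0}\asymp N_*$.

In zone I, $\delta=R(N_*)^p\ge1$. Hence $R(N_*)^{2-4\omega}\delta^\omega=\delta$ and $nN_*^{-2s}=\delta^{2/p}N_*^{1-2/p}\le\delta$. In the other cases $\delta=nN_*^{-2s'}\ge nN_*^{-2s}$. So the right-hand side of (4) is $O(\delta/n)$.

For $r\ge n^{4s'-1}$, take $j_0=J-1$. If $p\ge2$, the right-hand side of (4) is $O(n^{-2s})$. If $p\le2$, then $(n/r)^{1/2}\le R(n)^2\le R(n)^p$, so the first term of (4) is dominated by the third. Comparing the remaining two terms gives zones III–V.

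Finally, use $\phi^\dagger$ when $\ell\ge\ell_0n^{2/\bar p}$. This gives the bound $n^{-2s}\min\{1,n^{2/\bar p}/\ell\}$ in zones V–VI and in the second case of (b). It agrees with the table because $\ell$ increases with $r$, is of order $n$ at $r=n^n$, and is of order $\log r/\log\log r$ thereafter. ∎

### A.3 Lower bounds

Let $N\le n$ be a power of two. Take a smooth $g$ supported in $(-1/2,1/2)$, with $0\le g\le1$ and $g=1$ on $[-1/4,1/4]$. Let $u_k$ be the periodisation of $g(Nt-k)$, normalised so that $\sum_lu_k(t_l)^2=1$. For vectors $x_i\in\mathbb R^N$, put

$$m_i=\sum_{k=0}^{N-1}x_{ik}u_k . \tag{9}$$

The supports are disjoint, so $\|m_i^{(h)}\|_{L^p}\lesssim N^{h-1/p}(N/n)^{1/2}\|x_i\|_p$ for $0\le h\le D$. The interpolation inequality $\|f\|_{B^s_{p,q}}\lesssim\|f\|_{L^p}^{1-s/D}\|f\|_{W^D_p}^{s/D}$ bounds the Besov norm of $m_i$ by a multiple of $\|x_i\|_p/R(N)$. The same bound is immediate for bounded variation. Hence there is $c_0>0$ such that all $m_i$ and all their interactions lie in $\mathcal B$ whenever $\max_i\|x_i\|_p\le c_0R(N)$.

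The sampled $u_k$ are orthonormal. In these coordinates, curve $i$ is $x_i$ plus $N(0,\sigma^2I_N)$ noise, and its remaining $n-N$ coordinates are independent noise. If $N=n$, then simply $m_i(t_l)=x_{il}$.

**Lemma A.2** *Let the $x_i$ be independent copies of a vector $x$ with $\mathbb Ex=0$, $\mathbb Exx^\top=\tau^2I_N$ and $\mathrm{Var}\|x\|_2^2\le\eta r(N\tau^2)^2$. Then $n\Delta^2\ge N\tau^2/4$ with probability at least $1-A(\eta+1/N)$.*

PROOF. Let $\bar m_i=n^{-1}\sum_lm_i(t_l)$. The two-way decomposition of the sum of squares gives

$$rn\Delta^2\ge\Big(1-\frac1r\Big)\sum_i\|x_i\|_2^2-\frac1r\sum_{i\ne i'}\langle x_i,x_{i'}\rangle-n\sum_i\bar m_i^2 .$$

The first term has mean at least $rN\tau^2/2$ and variance at most $\eta(rN\tau^2)^2$. The second is centred, with variance at most $2N\tau^4$. By Bessel's inequality, $\mathbb E\,n\sum_i\bar m_i^2\le r\tau^2$. Apply the inequalities of Chebyshev and Markov. ∎

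Suppose now that $\|x\|_p\le c_0R(N)$ almost surely, and that $\eta+1/N\to0$ as $n\to\infty$, uniformly in $r$. Suppose also that the resulting mixture law of the data is within total variation $(1-\alpha-\beta)/2$ of a null law. A level-$\alpha$ test then has average power at most $(1+\alpha-\beta)/2<1-\beta$. Consequently, for large $n$,

$$\rho_*^2\ge N\tau^2/(4n). \tag{10}$$

Total variation is at most $\sqrt{\chi^2}$, and $\log(1+\chi^2)$ is additive over independent components.

PROOF OF THE LOWER BOUNDS IN THEOREM 3.1. In Steps 1 and 2, split the $N$ coordinates into $M$ blocks of length $L=N/M$, where $M$ is a power of two. Independently in each block, place one spike $\pm b$ with uniformly random sign and position, where

$$b=cR(N)M^{-1/p},\qquad c\le c_0 .$$

Then $\|x\|_p=cR(N)$, $\ \tau^2=b^2/L$, $\ N\tau^2=Mb^2$, and we may take $\eta=0$.

*Step 1: $r\le n^{4s'-1}$.* Take $N\asymp N_*$ as in (8), and $\sigma=1$ under both hypotheses. Choose $M\asymp(N/r)^{1/2}$ in zone I, $M=1$ in zone II, and $M=N$ in case (b). In each case $Mb^2\asymp c^2(N/r)^{1/2}$ and $b\lesssim c$; in zone II the latter uses $N_*\le r$.

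For small $c$, one block has $\chi^2=(\cosh b^2-1)/L\le b^4/L$. For all the data,

$$\log(1+\chi^2)\le rM^2b^4/N\lesssim c^4 .$$

Thus (10) gives $\rho_*^2\gtrsim n^{-1}(N_*/r)^{1/2}$, as required.

*Step 2: zones III and IV.* Take $N=n$ and put $t=b^2/L$. Use $\sigma^2=1-t$ under the alternative and $\sigma^2=1$ under the null. Since $R(n)\le1$, we may assume $b^2\le1/2$.

Let $\varphi_{x,v}$ be the $N(x,vI_L)$ density. A Gaussian integral gives

$$\int\frac{\varphi_{x,1-t}\,\varphi_{x',1-t}}{\varphi_{0,1}}=(1-t^2)^{-L/2}\exp\Big\{\frac{\langle x,x'\rangle-t(\|x\|_2^2+\|x'\|_2^2)/2}{1-t^2}\Big\}.$$

With $z=b^2/(1-t^2)\le2/3$, one block therefore has

$$1+\chi^2=(1-t^2)^{-L/2}\,e^{-Lt^2/(1-t^2)}\Big(1+\frac{\cosh z-1}L\Big).$$

Use $-\log(1-t^2)\le t^2/(1-t^2)$ and $\cosh z-1\le z^2/2+z^4$. The leading terms cancel:

$$\log(1+\chi^2)\le-\frac{Lt^2}{2(1-t^2)}+\frac{Lt^2}{2(1-t^2)^2}+\frac{z^4}L=\frac{Lt^4}{2(1-t^2)^2}+\frac{z^4}L\le\frac{5b^8}L .$$

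Summing over the $rM$ blocks and using $R(n)=n^{1/2-s'}$, we obtain for all the data

$$\log(1+\chi^2)\le\frac{5rM^2b^8}n=5c^8\,\frac r{n^{8s'-3}}\,M^{-(8-2p)/p}.$$

Take $M=1$ in zone III. In zone IV take $M\asymp(r/n^{8s'-3})^{p/(8-2p)}$, a quantity that lies in $[1,n]$ there. The divergence is $O(c^8)$ in both cases. Then (10) gives $\rho_*^2\gtrsim n^{-2s'}M^{-(2-p)/p}$, which is the stated rate.

*Step 3: the remaining cases.* We prove, for every $r\ge2$, that

$$\rho_*^2\gtrsim n^{-2s}\min\{1,n^{2/\bar p}/\ell\}. \tag{11}$$

We combine duality with hypercontractivity, in the spirit of the construction of $k$-wise independent laws by Austrin & Håstad (2011).

Let $\Gamma$ be a standard Gaussian measure and $B$ a set with $\Gamma(B^c)\le9^{-K}/4$. We claim that there is a density $h$ with respect to $\Gamma$ that vanishes off $B$, satisfies $0\le h\le2$, and has the same moments as $\Gamma$ up to degree $K$.

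For a polynomial $P$ of degree at most $K$, Hölder's inequality gives $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, with norms taken under $\Gamma$. Hypercontractivity then yields $\|P\|_2\le3^K\|P\|_1$. By Cauchy–Schwarz, $\int_{B^c}|P|\,d\Gamma\le\|P\|_1/2$, and so

$$\int_{B^c}|P|\,d\Gamma\le\int_B|P|\,d\Gamma .$$

The functional $P|_B\mapsto\int_{B^c}P\,d\Gamma$ thus has norm at most one on a subspace of $L^1(B,\Gamma)$. By the Hahn–Banach theorem it is represented by some $h_0$ with $|h_0|\le1$. The function $h=(1+h_0)\mathbf 1_B$ proves the claim.

Let $K=\lceil A_2(1+\ell)\rceil$ with $A_2\ge4$. If $p<\infty$, the $\ell_p$-norm on $\mathbb R^n$ has Gaussian mean $O(n^{1/p})$ and Lipschitz constant $n^{1/p-1/\bar p}$. By concentration, the claim applies to

$$B=\big\{\zeta:\ \|\zeta\|_p\le An^{1/p}(1+Kn^{-2/\bar p})^{1/2}\big\}.$$

Draw $\zeta$ from $h\,d\Gamma$. If $p=\infty$, apply the claim in dimension one to $[-A\sqrt K,A\sqrt K]$ and draw the $n$ coordinates independently. The same bound on $\|\zeta\|_p$ holds.

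Take $N=n$ and $x=\tau\zeta$, where

$$\tau^2=\frac{c\,n^{-2s}}{1+Kn^{-2/\bar p}} .$$

For small $c$ we have $\|x\|_p\le c_0R(n)$. Since four moments are matched, Lemma A.2 applies with $\eta=1/n$. Use $\sigma^2=1-\tau^2$ under the alternative and $\sigma^2=1$ under the null.

The density of $\tau\zeta+\sqrt{1-\tau^2}\,\xi$ with respect to $\Gamma$ is obtained by multiplying the degree-$k$ Hermite component of $h$ by $\tau^k$. Now $h-1$ has no components of degree at most $K$, and $\|h-1\|_2\le1$. So $\chi^2\le\tau^{2K}$ for each curve, or for each coordinate if $p=\infty$. For all the data, $\log(1+\chi^2)\le rn\tau^{2K}$.

Since $s\ge1/\bar p$, we have $\tau^2\le\min(n^{-2s},1/K)$. Hence $\log\tau^{-2}\gtrsim\log(nK)$, with a constant independent of $A_2$. Also $nK\ge n\ell\ge(n\log r)^{1/2}$, so

$$K\log(nK)\ge A_2\big(\log n+\tfrac12\log r\big).$$

For $A_2$ large this gives $rn\tau^{2K}\le1/n$. Now (10) yields $\rho_*^2\ge\tau^2/4$, which is (11). ∎

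### A.4 Proof of Theorem 3.2

*Upper bounds.* In the stated range, $e_{J-1}+\delta_{J-1}\lesssim n^{1-2s'}$. Let $\varepsilon$ have independent centred entries with fourth moments at most 3. For a symmetric matrix $G$ and a vector $m$,

$$\mathrm{Var}\{(m+\varepsilon)^\top G(m+\varepsilon)\}\lesssim\|G\|_F^2+\|Gm\|_2^2 .$$

Thus (6) remains valid under the assumptions of (a), and the test based on $T$ alone, with $j_0=J-1$, gives the upper bound. For (b), take $\hat\sigma^2=rS_{J-1}/(r-1)$. By (5), its mean absolute error is $O\{(e_{J-1}+\delta_{J-1})/n\}$.

*Lower bounds.* Fix an integer $K\ge4$ with $(K+1)(s-1/p)>\kappa$, and put $b=c_0R(n)/K$. Then $rb^{K+1}\to0$ uniformly, and $b^2/n\asymp n^{-2s'}$.

Suppose that two random vectors $x,x'\in\mathbb R^n$ have equal moments up to degree $K$. For independent standard Gaussian $\xi$, the total variation distance satisfies

$$d_{\mathrm{TV}}\big(x+\xi/\sqrt2,\ x'+\xi/\sqrt2\big)\lesssim\mathbb E\|x\|_2^{K+1}+\mathbb E\|x'\|_2^{K+1}. \tag{12}$$

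To see this, expand the shifted Gaussian density to order $K$ in the shift. The polynomial terms cancel on taking expectations. The derivative of order $K+1$ in any unit direction has an $L^1$-norm depending only on $K$, which bounds the remainder.

For a symmetric law $F$ on $[-1,1]$, form a vector in $\mathbb R^n$ by adding $\nu$ independent spikes. Each has a uniform position and height $bU$, with $U\sim F$. Call this vector $x^{\mathrm P}(F)$ if $\nu$ is Poisson with mean one. Call it $x(F)$ if $\nu$ is the number of fixed points of a uniform permutation of $K$ objects.

Both counts have their first $K$ factorial moments equal to one, so the two vectors have equal moments up to degree $K$. Moreover, $\|x(F)\|_p\le Kb=c_0R(n)$. The coordinates of $x^{\mathrm P}(F)$ are independent and identically distributed, with $k$th cumulant $b^k\mathbb EU^k/n$.

For (a), let $F$ be uniform on $\{-1,1\}$. Under the alternative, use (9) with $N=n$, signals distributed as $x(F)$, and $N(0,1/2)$ errors. Under the null, use no signal and error vectors distributed as $x^{\mathrm P}(F)+\xi/\sqrt2$. These errors are admissible for large $n$. By (12), the two laws of the data are at distance $O(rb^{K+1})\to0$. Lemma A.2 applies with $\tau^2=b^2/n$ and $\eta=K^4/r\le K^4/n$. So (10) proves (a).

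For (b), choose symmetric laws $F_0,F_1$ on $[-1,1]$ with equal moments of orders $3,\dots,K$, and with the second moment of $F_1$ exceeding that of $F_0$ by some $d>0$. Such laws exist because $1,u^2,u^4,\dots,u^{2K}$ are linearly independent on any $K+1$ distinct points of $[0,1]$. Take a signed measure on these points that annihilates all of them except $u^2$, then normalise and symmetrise its positive and negative parts.

Put $d_n=db^2/n$, and let $\xi'$ be another independent standard Gaussian vector. Comparing the cumulants of the Poisson versions shows that $x(F_0)+\sqrt{d_n}\,\xi'$ and $x(F_1)$ have equal moments up to degree $K$. For both, the norm has $(K+1)$th moment $O(b^{K+1})$.

By (12), the data laws with signals $x(F_0)$ and variance $1/2+d_n$, and with signals $x(F_1)$ and variance $1/2$, are at distance $O(rb^{K+1})\to0$. Every estimator of $\sigma^2$ therefore has maximal mean absolute error at least $(1-o(1))d_n/2\asymp n^{-2s'}$. ∎
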